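# How Many Rounds Does a Semioblivious Schedule Need?

Claude

*Autonomous unpublished manuscript*

In *multiprocessor scheduling under uncertainty* with independent jobs, $n$ unit jobs run on $m$ machines, and an attempt by machine $i$ at job $j$ fails with probability $q_{ij}$. Let OPT be the least expected makespan of a fully adaptive schedule. Crutchfield, Dzunic, Fineman, Karger and Scott obtained an $O(\log\log\min\{m,n\})$-approximation from *semioblivious* schedules, which learn which jobs have finished only between rounds. We ask what can be achieved with $k$ rounds.

We show that the worst-case ratio between the best $k$-round schedule and OPT is $\Theta((\log n)^{1/k})$. This holds, with constants independent of $k$, when the failure probabilities are bounded below by a positive constant, and also for arbitrary failure probabilities when $\mathrm{OPT}=\Omega(\log n)$. On both classes, $\Theta(\log\log n)$ rounds are therefore necessary and sufficient for a constant ratio. For fixed $k$, the bound holds without either restriction.

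Our main algorithm is randomized and runs in polynomial time. It achieves expected makespan $O(\mathrm{OPT}+\log\min\{m,n\})$ on every instance. When the failure probabilities are bounded below, it achieves $O(\mathrm{OPT}+\log\log\min\{m,n\})$, so the factor in the earlier guarantee becomes an additive term.

## 1 Introduction

A scheduler that hands work to unreliable machines benefits from feedback. Once it learns that a job has succeeded, it can send the machines repeating that job elsewhere. However, collecting results and distributing a new plan requires synchronization, and one would like to do this rarely.

The *scheduling under uncertainty* (SUU) model makes this tradeoff precise. In each step, every machine attempts one job, and several machines may attempt the same one. A fully adaptive schedule sees every outcome immediately, while an oblivious schedule sees none. Crutchfield et al. [3] introduced an intermediate class, the semioblivious schedules, as a tool for approximation. Here we study the class itself. How does the expected makespan depend on the number of rounds, and how many rounds recover full adaptivity up to a constant factor?

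### Related work

Malewicz [9] introduced SUU, and Lin and Rajaraman [8] gave an $O(\log n)$-approximation for independent jobs. The best earlier guarantee that we know is the $O(\log\log\min\{m,n\})$-approximation of [3]. That algorithm doubles the work given to each surviving job from one round to the next, and it charges each round separately to an offline optimum. Replacing doubling by faster growth gives an $O(k(\log n)^{1/k})$-approximation in $k$ rounds, a bound that is $\Omega(\log\log n)$ for every $k$. The authors of [3] suggested that a fully adaptive schedule might remove their doubly logarithmic factor.

Sagnol and Schmidt genannt Waldschmidt [11] study limited adaptivity for nonpreemptive stochastic jobs on identical machines. They find a ratio of $\Theta(\log\log m)$ when jobs can be reassigned only at intervals of length $\Theta(\mathrm{OPT})$. Tradeoffs involving a $k$th root are also known for parallel balls-into-bins allocation [1] and for stochastic submodular cover [2, 5]. The latter concerns total cost rather than makespan.

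Two of our tools are adapted from other settings. We allocate machines by a variant of the Eisenberg–Gale program [4]. This program and related pricing methods are used in nonclairvoyant scheduling for completion-time and flow-time objectives [6, 7]. We bound the probability of long delays by counting witness trees, in the spirit of [10, 12].

### Our results

Write $\beta=(\log n)^{1/k}$ and $\lambda=\max\{1,\max_{ij}\ln(1/q_{ij})\}$, where $\lambda$ may be infinite. For every instance and every $k$, we give a randomized polynomial-time $k$-round schedule with expected makespan
$$O\big(\beta\cdot\min\{\lambda\,\mathrm{OPT},\ \mathrm{OPT}+\log n\}+k\big).$$
It observes the jobs at equally spaced times that are fixed in advance. Table 1 lists the consequences of choosing $k$ suitably.

| Failure probabilities | Crutchfield et al. [3] | This paper |
|---|---|---|
| Arbitrary | $O(\mathrm{OPT}\cdot\log\log\bar m)$ | $O(\mathrm{OPT}+\log\bar m)$ |
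| At least a positive constant | $O(\mathrm{OPT}\cdot\log\log\bar m)$ | $O(\mathrm{OPT}+\log\log\bar m)$ and $O\big(\mathrm{OPT}\cdot\frac{\log\log\bar m}{\log\log\log\bar m}\big)$ |

*Table 1: Expected makespans of polynomial-time schedules for independent jobs, with $\bar m=\min\{m,n\}$.*

We also construct instances on which every $k$-round schedule loses a factor $\Omega(\beta)$, even if it chooses its round lengths adaptively and has unlimited computing power. From these bounds we deduce that the worst-case ratio is $\Theta(\beta)$ in each of three cases: $\lambda=O(1)$, $\mathrm{OPT}=\Omega(\log n)$, or $k=O(1)$.

The main difficulty is to remove the factor $k$ from the bound $O(k\beta)$. With $k=\log\log n$ rounds, each round may use only an $O(1/k)$ fraction of OPT. The algorithm must then let jobs advance at different speeds, and the delay of one job can cause delays for others.

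We handle this by selling machine time in a market in each round. The budget of a job is the amount of work that it survived in the previous round, so large budgets are exponentially unlikely. We then show that a job can face a high total price only if some connected collection of jobs has had improbably large budgets.

### Paper organization

Section 2 defines the model and recalls two tools from [3]. Section 3 gives the algorithms, and Section 4 proves the lower bound and the tight tradeoff. The analysis of our linear relaxation is in Appendix A.

## 2 Preliminaries

Throughout, $\log$ has base 2, $x^+=\max\{x,0\}$, and $n\ge4$. Iterated logarithms in asymptotic bounds are taken to be at least 1.

### The SUU problem

An instance consists of a set $J$ of $n$ jobs, a set of $m$ machines, and rational failure probabilities $q_{ij}\in[0,1]$. There are no precedence constraints. In each step, each machine attempts at most one job. An attempt by $i$ at $j$ succeeds with probability $p_{ij}=1-q_{ij}$, independently of all other attempts, and a job finishes at its first success. Every job has some $p_{ij}>0$.

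Let $T_{\rm OPT}$ be the makespan of an optimal adaptive schedule, and let $\mathrm{OPT}=\mathrm E[T_{\rm OPT}]$. Note that $\mathrm{OPT}\ge\max\{1,n/m\}$.

### Schedules

At the start of each round, a *$k$-round schedule* sees the history so far. It then fixes the length of the round and all assignments within it, possibly at random. Attempts at finished jobs are wasted. There are at most $k$ rounds, and the last is an infinite sequence of assignments. The makespan is the step in which the last job finishes.

A schedule runs in *polynomial time* if the assignment for each step can be computed in time polynomial in the input size and $k$.

### Log mass

We use the reformulation from [3], with natural logarithms. Let $\ell_{ij}=\ln(1/q_{ij})$. An attempt by $i$ at $j$ gives $j$ *log mass* $\ell_{ij}$. Each job has an independent hidden size $X_j$, exponentially distributed with mean 1, and it finishes in the step in which its log mass reaches $X_j$. By memorylessness, this describes the same random process.

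Let $t(S,w)$ be the least length of an oblivious schedule that gives log mass at least $w$ to every job in $S$.

**Lemma 1** ([3, Lemmas 1 and 2]). *We have $t(J,1)=O(\mathrm{OPT})$. For any $S$ and $w$, an oblivious schedule of length $O(t(S,w))$ that gives log mass at least $w$ to every job in $S$ can be found in polynomial time.*

As a result, it is enough to finish all but a constant number of jobs in expectation.

**Lemma 2.** *Suppose that $k$ finite rounds have expected total length $H$ and leave $O(1)$ jobs unfinished in expectation. Then the last round can be extended, in polynomial time, to give a $k$-round schedule with expected makespan at most $H+O(\mathrm{OPT})$.*

*Proof.* Append infinitely many copies of the schedule from Lemma 1 for $S=J$ and $w=1$. This requires no further observation. Each copy finishes a given remaining job with probability at least $1/2$. The expected number of copies needed is thus at most twice the expected number of remaining jobs. ∎

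## 3 Schedules with $k$ Rounds

We first record what the method of [3] gives in $k$ rounds. The rest of the section develops our schedule, which we call MARKET.

### An $O(k\beta)$-approximation

**Proposition 3** (following [3]). *Every instance has a polynomial-time $k$-round schedule with expected makespan $O(k\beta\,\mathrm{OPT})$.*

*Proof.* In round $u$, use Lemma 1 to give log mass $\beta^u$ to each job in the set $S_u$ of unfinished jobs. The first round has length $O(\beta\,\mathrm{OPT})$. For $u\ge2$, every $j\in S_u$ has $X_j>\beta^{u-1}$. On the same sizes, the optimal schedule must give these jobs at least that much log mass. Hence $t(S_u,\beta^u)\le\lceil\beta\rceil T_{\rm OPT}$.

The expected number of jobs left after round $k$ is at most $ne^{-\log n}\le1$, so Lemma 2 applies. ∎

### Finding a plan

MARKET starts from a linear program that describes how quickly the survival probability of each job can fall. Let $R=\lceil\log n\rceil$. For $0\le r<R$, *level* $r$ of a job represents the period in which its survival probability falls from $2^{-r}$ to $2^{-r-1}$.

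Up to scaling, $d_{jr}$ is the length of that period, and $a_{ijr}$ is the time that machine $i$ spends on $j$ during it, given that $j$ is still unfinished at its start. The variable $z_{jr}$ indicates whether the level is served. All variables are nonnegative.

$$
\begin{aligned}
\text{(LP)}\qquad \min\ \ &t\\
\text{s.t.}\ \ &\textstyle\sum_i p_{ij}a_{ijr}\ge z_{jr},\qquad z_{jr}\le1 &&\forall j,r\\
&\textstyle\sum_{j,r}2^{-r}a_{ijr}\le t &&\forall i\\
&a_{ijr}\le d_{jr} &&\forall i,j,r\\
&\textstyle\sum_r d_{jr}\le t &&\forall j\\
&\textstyle\sum_{j,r}2^{-r}(1-z_{jr})\le8,\qquad t\ge1.
\end{aligned}
$$

Let $t^*$ be the optimal value. The next lemma, proved in Appendix A, is the only place where $\lambda$ and the additive $\log n$ arise.

**Lemma 4.** $t^*=O(\min\{\lambda\,\mathrm{OPT},\ \mathrm{OPT}+\log n\})$.

We compress the solution into a single fractional assignment, together with a number of levels for each job.

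**Lemma 5.** *In polynomial time, we can find $x_{ij}\ge0$ with $\sum_jx_{ij}\le1$ for every $i$, and integers $0\le L_j\le R$, such that the rates*
$$h_j(r)=\sum_i p_{ij}\min\{1,4^rx_{ij}\}$$
*are positive for $r<L_j$, and*
$$\sum_j2^{-L_j}\le17,\qquad\qquad\sum_{r<L_j}\frac1{h_j(r)}\le6t^*\quad\text{for every }j.$$

*Proof.* Solve (LP) and put $x_{ij}=\frac1{t^*}\sum_r2^{-r}a_{ijr}$. Let $L_j$ be the least $r$ with $z_{jr}<1/2$, or $R$ if there is none. The last line of (LP) gives $\sum_j2^{-L_j}\le16+n2^{-R}\le17$.

For all $i,j,r$,
$$a_{ijr}\le\min\{d_{jr},\,2^rt^*x_{ij}\}\le(d_{jr}+2^{-r}t^*)\min\{1,4^rx_{ij}\}.$$
Multiply by $p_{ij}$ and sum over $i$. For $r<L_j$ this gives $1/2\le(d_{jr}+2^{-r}t^*)h_j(r)$. Therefore $\sum_{r<L_j}1/h_j(r)\le2(t^*+2t^*)$. ∎

Jobs with $L_j=0$ are left to Lemma 2 and take no part in the construction below. Any other job is *active* until it finishes.

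### Dividing machines into slots

The plan suggests that a job at level $r$ should have access to a $\min\{1,4^rx_{ij}\}$ fraction of machine $i$. We arrange these fractions so that their overlaps are controlled.

Identify machine $i$ with the circle $\mathbb R/\mathbb Z$, and place on it disjoint half-open arcs $I_{ij}$ of lengths $x_{ij}$. For $1\le r<L_j$, let
$$I_{ij}^r=I_{ij}+4^{-r}\mathbb Z.$$
These sets increase with $r$, and $I_{ij}^r$ has measure $\min\{1,4^rx_{ij}\}$. A point lies in $I_{ij}^r$ for at most $4^r$ jobs $j$, because it has $4^r$ translates and the arcs $I_{ij}$ are disjoint.

The endpoints of these sets cut each circle into $O(n4^R)=O(n^3)$ arcs, which we call *shared slots*. Job $j$ *can use* a shared slot $s$ of machine $i$ if $s\subseteq I_{ij}^r$ for some $1\le r<L_j$. The least such $r$ is the *tier* of $s$ for $j$. The *rate* $v_{js}$ is $p_{ij}$ times the length of $s$.

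Each job also has one *private slot*, which no other job can use. It has tier 0 and rate $h_j(0)$, and it stands for an additional $x_{ij}$ fraction of every machine $i$. Together, the slots account for at most two copies of each machine.

The construction has two properties:

- **(S1)** For $r<L_j$, the slots of tier at most $r$ for $j$ have total rate at least $h_j(r)$.
- **(S2)** A shared slot has tier $r$ for at most $4^r$ jobs, and tier 0 for none.

For $0\le r\le L_j$, define the *threshold*
$$b_j(r)=\sum_{r'<r}\frac{20}{h_j(r')}.$$
By Lemma 5, $b_j(L_j)\le120t^*$. We write $b_{js}$ for $b_j(r)$ when $s$ has tier $r$ for $j$. From now on, pairs $(j,s)$ range only over slots that $j$ can use.

### The market

Each active job has a *budget* $w_j$, initially 1, and a *clock* $\Theta_j$, initially 0. Job $j$ faces a *toll* $c_{js}=(b_{js}-\Theta_j)^+$ on slot $s$. The tolls discourage a job from using high tiers until its clock has advanced.

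An *allocation* is a vector $y\ge0$ over the active jobs and their slots, with $\sum_jy_{js}\le1$ for every $s$. It gives job $j$ the rate $\rho_j=\sum_sv_{js}y_{js}$.

**Lemma 6.** *In polynomial time, we can find an allocation $y$, numbers $\theta_j>0$, and prices $\pi_s\ge0$ such that:*

1. *$w_j/2\le\theta_j\rho_j\le w_j$ for every active $j$;*
2. *$\pi_s\ge v_{js}(\theta_j-c_{js})^+$ for every active $j$ that can use $s$;*
3. *if $\pi_s>0$, then $\sum_jy_{js}=1$, and $\pi_s=v_{js}(\theta_j-c_{js})$ whenever $y_{js}>0$.*

*Proof.* Let $\varphi$ be a continuous function on $(0,\infty)$ with slope $2^{-a-1}$ on $[2^a,2^{a+1}]$ for every integer $a$. It is concave, and each of its supergradients at $\rho$ lies in $[1/(2\rho),1/\rho]$. Choose an allocation that maximizes
$$\sum_jw_j\varphi(\rho_j)-\sum_{j,s}c_{js}v_{js}y_{js}.$$
Private slots have no toll, so every job takes all of its own. Thus $h_j(0)\le\rho_j\le(1+4^R)h_j(0)$. Only $O(\log n)$ pieces of $\varphi$ matter for each job, and the problem is a linear program of polynomial size.

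By duality, we can compute supergradients $\theta_j$ of $w_j\varphi$ at $\rho_j$ such that $y$ also maximizes $\sum_{j,s}v_{js}(\theta_j-c_{js})y_{js}$ over all allocations. Property 1 follows from the range of the supergradients. The linear objective separates over slots, so properties 2 and 3 hold with $\pi_s=\max_jv_{js}(\theta_j-c_{js})^+$, where an empty maximum is 0. ∎

Let $B=121t^*$ and $\tau=4\lceil\beta\rceil B/k$. Each of the $k$ rounds of MARKET proceeds as follows.

1. Apply Lemma 6 to the active jobs. Let $Y_{ij}$ be the fraction of machine $i$ represented by the allocation to $j$. Then $\sum_jY_{ij}\le2$ and $\sum_ip_{ij}Y_{ij}=\rho_j$.
2. Run $\lceil2\tau\rceil$ steps. In each step, each machine $i$ independently picks job $j$ with probability $Y_{ij}/2$, and idles with the remaining probability.
3. For each active job that survives the round, set $w_j$ to $\tau\rho_j$, rounded down to an integer power of 2. Set $\Theta_j$ to $\Theta_j+\theta_j$, rounded down to a multiple of $1/k$.

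The last round is extended as in Lemma 2. The rounding in step 3 keeps all bit lengths polynomial.

One can view $\theta_j$ as the cost to job $j$ of one unit of rate. Each round multiplies the job's budget by about $\tau/\theta_j$, and the clock records the sum of these costs. The budget therefore grows quickly as long as the clock stays small.

### Bounding the budgets

Let $W_j$ be the sum of the budgets of $j$ over the rounds in which it is active. These variables are dependent, but they satisfy the following joint moment bound.

**Lemma 7.** *For every fixed set $S$ of jobs, $\mathrm E\big[\prod_{j\in S}e^{(W_j+1)/2}\big]\le6^{|S|}$.*

*Proof.* Condition on the history before a round, and let $S'$ be any set of active jobs. Then
$$\Pr\{\text{all of }S'\text{ survive the round}\}=\prod_i\Big(1-\tfrac12\sum_{j\in S'}p_{ij}Y_{ij}\Big)^{\lceil2\tau\rceil}\le\prod_{j\in S'}e^{-\tau\rho_j}.\tag{1}$$

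Let $V_j$ be the sum of $\tau\rho_j$ over the rounds that $j$ has survived so far. Put $f_j=2e^{V_j/2}$ while $j$ is active, and $f_j=e^{V_j/2}$ afterwards. A round multiplies the value $f_j$ of an active job by
$$\tfrac12\big(1+\sigma_j(2e^{\tau\rho_j/2}-1)\big),$$
where $\sigma_j$ is the indicator that $j$ survives.

The product of these factors over the active jobs in $S$ is multilinear in the $\sigma_j$, with nonnegative coefficients. By (1), its conditional expectation is at most its value at $\sigma_j=e^{-\tau\rho_j}$. There each factor equals $1-\frac12(1-e^{-\tau\rho_j/2})^2\le1$.

Hence $\prod_{j\in S}f_j$ is a supermartingale with initial value $2^{|S|}$. At the end we have $W_j\le1+V_j$, so the expectation in the lemma is at most $(2e)^{|S|}\le6^{|S|}$. ∎

### Bounding the clocks

We say that $j$ *reaches level* $r$ if $\Theta_j+\theta_j\ge b_j(r)$ in some round in which it is active. Here $\Theta_j$ is the clock at the start of that round. The following lemma is the core of the analysis.

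**Lemma 8.** *Every job $j_0$ with $L_{j_0}\ge1$ reaches level $L_{j_0}$ with probability at most $2^{-L_{j_0}}$.*

*Proof.* We first express the event in terms of total prices. We then show that it forces a family of witness trees to have total weight at least 1. Finally, we bound the expected weight of that family.

*Regions.* Above each slot $s$, place a half-line $\{s\}\times[0,\infty)$. Write $|Q|$ for the total length of a subset $Q$ of these half-lines. For $0\le r\le L_j$, define the *region*
$$Q_j(r)=\{(s,\xi):\ 0\le\xi<v_{js}(b_j(r)-b_{js})^+\}.$$
It does not depend on the execution, and it lies above slots whose tier for $j$ is less than $r$. By (S1),
$$|Q_j(r)|=\sum_{r'<r}\frac{20}{h_j(r')}\sum_{s\text{ of tier}\le r'}v_{js}\ \ge\ 20r.\tag{2}$$

Let $\Pi_s$ be the sum of the prices of $s$ over all $k$ rounds, and let $P=\{(s,\xi):0\le\xi<\Pi_s\}$. We need two facts about $P$.

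**(A)** *If $j$ reaches level $r$, then $Q_j(r)\subseteq P$.*

In each round in which $j$ is active, property 2 of Lemma 6 gives
$$\pi_s\ge v_{js}\big[(\Theta_j+\theta_j-b_{js})^+-(\Theta_j-b_{js})^+\big].$$
The clock starts at 0, and its next value is at most $\Theta_j+\theta_j$. By induction, the prices of $s$ up to and including any such round sum to at least $v_{js}(\Theta_j+\theta_j-b_{js})^+$. This proves (A).

**(B)** *The set $P$ can be colored by jobs so that color $j$ has total length at most $W_j$ and appears only above slots whose tier $j$ reaches.*

In each round with $\pi_s>0$, give job $j$ an interval of length $y_{js}\pi_s$ above $s$. By property 3, these lengths sum to $\Pi_s$ over all jobs and rounds. In one round, $j$ receives total length at most $\sum_sy_{js}v_{js}\theta_j=\theta_j\rho_j\le w_j$. If it receives positive length above $s$, then $\theta_j>c_{js}$, and so $\Theta_j+\theta_j>b_{js}$. This proves (B).

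*Witness trees.* Partition the union of all regions into finitely many intervals, called *cells*, so that each cell has length at most 1 and each region is a union of cells. This partition is fixed in advance. A cell inherits its slot's tier for each job.

A *witness tree* is a rooted tree whose nodes are distinct jobs, each with a region. The root is $j_0$, with region $Q_{j_0}(L_{j_0})$. Every other node $j$ is attached at a specified cell $\gamma_j$ of its parent's region. That cell must lie above a shared slot that $j$ can use. If its tier for $j$ is $r$, then the region of $j$ is $Q_j(r)$.

Writing $Q_j$ for the region of node $j$, define the *weight* of a witness tree $\mathcal T$ by
$$\omega(\mathcal T)=\prod_{j\in\mathcal T\setminus\{j_0\}}|\gamma_j|\ \cdot\ \exp\Big(\tfrac12\sum_{j\in\mathcal T}\big(W_j+1-|Q_j|\big)\Big).$$

*Finding witnesses.* Fix an execution in which $j_0$ reaches level $L_{j_0}$. We claim that
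$$\sum_{\mathcal T}\omega(\mathcal T)\ge1.\tag{3}$$

To prove this, we grow a random tree using auxiliary coins. For each job $j$ and cell $\gamma$, toss an independent coin that shows heads with probability $|\gamma|$. Start with the root alone, and let $U$ denote the union of the regions in the current tree. A pair $(j,\gamma)$ is *pending* if all of the following hold:

- $j$ is outside the tree and $\gamma\subseteq U$;
- $j$ can use the slot of $\gamma$ and reaches its tier;
- the coin of $(j,\gamma)$ has not been examined.

While there is a pending pair, choose one of smallest tier and examine its coin. On heads, attach $j$ at $\gamma$ as a child of a node whose region contains $\gamma$.

A cell above a private slot lies in $U$ only if the owner of that slot is already in the tree. All attachments are therefore above shared slots, and the result $\mathcal T$ is a witness tree. By (A), $U\subseteq P$ throughout.

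Let $Z$ be the sum of $|\gamma|$ over all examined pairs $(j,\gamma)$. Write $Z=Z_{\rm in}+Z_{\rm out}$, according to whether or not $j$ belongs to the final tree.

Consider the moment when a job $j$ joins at a cell of tier $r$. Every cell of $Q_j(r)$ that is already in $U$ has tier less than $r$ for $j$, and $j$ reaches that tier. Since we chose a pending pair of smallest tier, that cell has already been examined with $j$. Summing over all additions gives, for the final $U$,
$$\sum_{j\in\mathcal T}|Q_j|\le|U|+Z_{\rm in}.$$

At the end no pair is pending. By (B), every cell of $U$ either is colored entirely by jobs of $\mathcal T$, or has been examined with a job outside $\mathcal T$. Thus
$$|U|\le\sum_{j\in\mathcal T}W_j+Z_{\rm out}.$$

Each examination adds $|\gamma|$ to $Z$ and adds a node with conditional probability $|\gamma|$. The number of examinations is bounded, so $\mathrm E[Z]$ equals the expected number of nonroot nodes. Combining this with the last two inequalities, and taking expectations over the coins only, we get
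$$\mathrm E\Big[\sum_{j\in\mathcal T}\big(W_j+1-|Q_j|\big)\Big]\ge0.$$
By Jensen's inequality, the exponential factor in $\omega(\mathcal T)$ has expectation at least 1. Any particular tree is produced with probability at most $\prod_{j\ne j_0}|\gamma_j|$, since all of its coins must show heads. This proves (3).

*Counting witnesses.* We now take expectations over the execution. The jobs of a witness tree are distinct, so Lemma 7 gives
$$\mathrm E[\omega(\mathcal T)]\le6e^{-|Q_{j_0}|/2}\prod_{j\in\mathcal T\setminus\{j_0\}}6|\gamma_j|e^{-|Q_j|/2}.\tag{4}$$

Enlarge the family of trees by allowing jobs to repeat, and require only that the children of each node be distinct job–cell pairs. Let $F_d(Q)$ be the sum of the nonroot product in (4) over such trees with root region $Q$ and depth at most $d$. We show by induction that $F_d(Q)\le e^{|Q|/4}$.

We have $F_0(Q)=1$. For the inductive step, let $(j,\gamma)$ range over the possible children of the root, and let $Q_{j,\gamma}$ be the corresponding region. Then
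$$
\begin{aligned}
F_{d+1}(Q)&=\prod_{(j,\gamma)}\Big(1+6|\gamma|e^{-|Q_{j,\gamma}|/2}F_d(Q_{j,\gamma})\Big)\\
&\le\exp\Big(6\sum_{(j,\gamma)}|\gamma|e^{-|Q_{j,\gamma}|/4}\Big)
\le\exp\Big(6|Q|\sum_{r\ge1}4^re^{-5r}\Big)\le e^{|Q|/4}.
\end{aligned}
$$
The second inequality uses (S2) and (2). The last uses $\sum_{r\ge1}4^re^{-5r}<0.03$.

By (3) and Markov's inequality, $j_0$ reaches level $L_{j_0}$ with probability at most
$$\sum_{\mathcal T}\mathrm E[\omega(\mathcal T)]\le6e^{-|Q_{j_0}|/4}\le6e^{-5L_{j_0}}\le2^{-L_{j_0}}.\qquad∎$$

### The expected makespan

**Theorem 9.** *For every instance and every $k\ge1$, MARKET is a randomized polynomial-time $k$-round schedule with expected makespan*
$$O\big((\log n)^{1/k}\min\{\lambda\,\mathrm{OPT},\ \mathrm{OPT}+\log n\}+k\big).$$

*Proof.* Before the extension, the rounds have total length $k\lceil2\tau\rceil=O(\beta t^*+k)$. By Lemmas 2 and 4, it suffices to show that they leave $O(1)$ jobs in expectation.

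Suppose that $j$ is active in all $k$ rounds and does not reach level $L_j$. Let $\theta_j^{(u)}$ be its value of $\theta_j$ in round $u$. Rounding the clock loses less than 1 in total, so
$$\sum_{u=1}^k\theta_j^{(u)}\le b_j(L_j)+1\le B.$$

In each round $\rho_j\ge w_j/(2\theta_j)$, and rounding the new budget loses at most a factor 2. The budget is therefore multiplied by at least $\tau/(4\theta_j)$. By the inequality of arithmetic and geometric means, the rate of $j$ in round $k$ satisfies
$$\tau\rho_j\ \ge\ \prod_{u=1}^k\frac{\tau}{4\theta_j^{(u)}}\ \ge\ \Big(\frac{k\tau}{4B}\Big)^k\ \ge\ \log n.$$
By (1), a job with such a rate survives round $k$ with probability at most $1/n$.

Together with Lemma 8, this shows that $j$ is left unfinished with probability at most $2^{-L_j}+1/n$. The same bound is trivial when $L_j=0$. By Lemma 5, at most 18 jobs remain in expectation. ∎

**Corollary 10.** *Let $\bar m=\min\{m,n\}$. Randomized polynomial-time schedules achieve the following expected makespans:*

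1. *$O(\mathrm{OPT}+\log\bar m)$ on every instance;*
2. *$O(\mathrm{OPT}+\log\log\bar m)$ when $\lambda=O(1)$;*
3. *$O(\mathrm{OPT}\cdot\log\log\bar m/\log\log\log\bar m)$ when $\lambda=O(1)$.*

*Proof.* Taking $k=\lceil\log\log n\rceil$ gives $\beta\le2$, and hence the first two bounds with $n$ in place of $\bar m$. For large $n$, taking $k=\lceil2\log\log n/\log\log\log n\rceil$ gives $\beta\le\sqrt{\log\log n}$. Since $\mathrm{OPT}\ge1$, this gives the third bound with $n$ in place of $\bar m$.

If $n\le m^2$, replacing $n$ by $\bar m$ changes only the constants. If $n>m^2$, then $\mathrm{OPT}\ge n/m>\sqrt n$, and the first choice of $k$ already gives $O(\mathrm{OPT})$. ∎

## 4 A Matching Lower Bound

The hard instance consists of many separate machines, each with about $\log n$ jobs of its own. We show that on some machine, the jobs that receive the fewest attempts survive in every round.

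**Theorem 11.** *For every $n\ge4$ there is an instance with $n$ jobs, all $q_{ij}\in\{1/2,1\}$, and $\mathrm{OPT}\ge\frac12\log n$, on which every $k$-round schedule has expected makespan $\Omega((\log n)^{1/k}\,\mathrm{OPT})$. The constant is independent of $k$.*

*Proof.* Let $g=\lfloor\frac12\log n\rfloor$. Divide the jobs into blocks of size $g$, with at most one smaller block. There are at least $2^g$ full blocks. Each block has one machine, which fails with probability $1/2$ on the jobs of that block and with probability 1 on all others.

A full block takes at least $2g\ge\frac12\log n$ steps in expectation, which gives the stated lower bound on OPT. For an upper bound, let each machine work through its jobs one at a time. The time $G$ spent on one job satisfies $\mathrm E[(4/3)^G]=2$, so the makespan $T$ satisfies $\mathrm E[(4/3)^T]\le n2^g$. Jensen's inequality gives $\mathrm{OPT}=O(g)$.

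We may assume that $n$ is large and that $g^{1/k}\ge3$, since otherwise $\beta=O(1)$. In particular, $k\le\log g$. Fix a $k$-round schedule, and stop it after
$$H=\big\lfloor g(g^{1/k}-1)/2\big\rfloor=\Omega(\beta g)$$
steps. Let $\tau_u$ be the number of these steps that belong to round $u$. This number is determined at the start of the round, and $\sum_u\tau_u\le H$. Define
$$D_u=\max\{1,\lceil2k\tau_u/g\rceil\},\qquad g_0=g,\qquad g_u=\lfloor g_{u-1}/D_u\rfloor.$$
By the inequality of arithmetic and geometric means, $\prod_uD_u\le(1+2H/g)^k\le g$. Hence $g_k=\lfloor g/\prod_uD_u\rfloor\ge1$.

Call a block *$u$-hard* if it has at least $g_u$ unfinished jobs after round $u$. Condition on the history and on the assignments chosen for round $u$. In a $(u-1)$-hard block, the $g_u$ unfinished jobs with the fewest assigned attempts receive at most
$$\tau_ug_u/g_{u-1}\le\tau_u/D_u\le g/(2k)$$
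attempts in total from their machine. The block is therefore $u$-hard with probability at least $2^{-g/(2k)}$, independently of the other blocks.

Put $N_u=2^{\,g-ug/(2k)-u}$. At least $N_0$ blocks are 0-hard. If at least $N_{u-1}$ blocks are $(u-1)$-hard, then the expected number of $u$-hard blocks is at least $2N_u$. By a Chernoff bound, fewer than $N_u$ are $u$-hard with probability at most $e^{-N_u/4}$.

For $u\le k$ we have $N_u\ge2^{g/2}/g$, so these $k$ failure probabilities sum to $o(1)$. With probability $1-o(1)$, some block is $k$-hard, and the makespan exceeds $H$. ∎

We can now state the tradeoff. It concerns the best $k$-round schedule, with no restriction on computation.

**Theorem 12.** *On each of the following classes of $n$-job instances, the worst-case ratio of the best $k$-round expected makespan to OPT is $\Theta((\log n)^{1/k})$:*

1. *instances with all $q_{ij}\ge q_0$, for a fixed $q_0\in(0,1/2]$;*
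2. *instances with $\mathrm{OPT}\ge\frac12\log n$;*
3. *all instances, when $k$ is fixed.*

*In the first two cases the constants are independent of $k$, and the ratio is $O(1)$ if and only if $k=\Omega(\log\log n)$.*

*Proof.* The instance of Theorem 11 belongs to all three classes. For the upper bounds we may assume $k\le\log\log n$, since additional rounds can only help and $\beta=\Theta(1)$ beyond that point. Case 2 then follows from Theorem 9, and case 3 from Proposition 3.

In case 1 we must remove the additive $k$ from Theorem 9. Let $\alpha=\log\beta\ge1$ and $u=\lfloor k/(2\alpha)\rfloor$. Follow the optimal adaptive schedule for $u$ steps, using one round per step. If any job remains, run MARKET with $k-u$ rounds on the whole instance, simulating the outcomes of jobs that have already finished.

Since $\alpha u\le k/2\le k-u$, we have
$$(\log n)^{1/(k-u)}=\beta\,2^{\alpha u/(k-u)}\le2\beta.$$
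By Markov's inequality, MARKET is needed with probability at most $\mathrm{OPT}/(u+1)\le2\alpha\,\mathrm{OPT}/k$. The expected makespan is therefore at most
$$\mathrm{OPT}+O(\beta\,\mathrm{OPT})+O(k)\cdot\frac{2\alpha\,\mathrm{OPT}}{k}=O(\beta\,\mathrm{OPT}).\qquad∎$$

## 5 Conclusion

When failure probabilities are bounded below, or the optimal expected makespan is at least logarithmic, $k$ rounds lose a factor $\Theta((\log n)^{1/k})$ in the worst case. On these instances, $\log\log n$ observations are as useful as continuous feedback, up to a constant factor.

We have not determined the ratio when $k$ is unbounded, $\mathrm{OPT}=o(\log n)$, and some machines are nearly certain to succeed. Over unrestricted instances, our bounds are $\Omega(\beta)$ and $O(k\beta)$. The obstacle is that a single indivisible step can then supply a large amount of log mass, which our random assignments do not exploit. It would also be interesting to know how many rounds are needed for a ratio of $1+\varepsilon$.

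## References

[1] M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen. Parallel randomized load balancing. *STOC*, 1995.

[2] A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019. arXiv:1810.13351.

[3] C. Crutchfield, Z. Dzunic, J. T. Fineman, D. R. Karger, and J. H. Scott. Improved approximations for multiprocessor scheduling under uncertainty. *SPAA*, 2008. Lemma numbers refer to arXiv:0802.2418.

[4] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30, 1959.

[5] R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. *ICML*, 2021. arXiv:2106.16115.

[6] S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. *Journal of the ACM* 65, 2018.

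[7] S. Jäger, A. Lindermayr, and B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.

[8] G. Lin and R. Rajaraman. Approximation algorithms for multiprocessor scheduling under uncertainty. *SPAA*, 2007. arXiv:cs/0703100.

[9] G. Malewicz. Parallel scheduling of complex dags under uncertainty. *SPAA*, 2005. See also arXiv:0705.1876.

[10] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.

[11] G. Sagnol and D. Schmidt genannt Waldschmidt. Restricted adaptivity in stochastic scheduling. *ESA*, 2021. arXiv:2106.15393.

[12] B. Vöcking. How asymmetry helps load balancing. *Journal of the ACM* 50, 2003.

## A Proofs

**Lemma 4.** $t^*=O(\min\{\lambda\,\mathrm{OPT},\ \mathrm{OPT}+\log n\})$.

*Proof.* Fix a finite $\mu\ge1$. Call a pair $(i,j)$ *heavy* if $\ell_{ij}>\mu$, and *light* otherwise. Let $\chi=1$ if a heavy pair exists, and $\chi=0$ otherwise. Put $T=2\,\mathrm{OPT}$. We construct a solution of (LP) with value
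$$t=16\mu(T+\chi R).$$
Taking $\mu=1$ gives one of the claimed bounds. Taking $\mu=\lambda$, when $\lambda$ is finite, gives the other.

Run the optimal schedule, with step $u$ occupying the time interval $(u-1,u]$. The event $\mathcal G=\{T_{\rm OPT}\le T\}$ has probability at least $1/2$. We read off the solution from the execution conditioned on $\mathcal G$.

*Exit times.* For each job $j$, consider the first step in which it either finishes or is attempted through a heavy pair. Define a real *exit time* $C_j$ within that step as follows.

- If there is a heavy attempt, choose $C_j$ uniformly in the step. We say that $j$ makes a *heavy exit* through the lowest-numbered machine making such an attempt.
- Otherwise, let the log mass of $j$ grow linearly during the step, and let $C_j$ be the moment at which it reaches $X_j$. This is a *light exit*.

The distribution of $C_j$ has no atoms, and $C_j\le T$ on $\mathcal G$. We can therefore choose times $0=t_{j0}\le\dots\le t_{jR}\le T$ with $\Pr\{C_j>t_{jr}\mid\mathcal G\}=2^{-r}$. Let $\Delta_{jr}=(t_{jr},t_{j,r+1}]$.

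For a light pair, let $A_{ijr}$ be the time within $\Delta_{jr}$ and before $C_j$ during which $i$ attempts $j$. For a heavy pair, let $A_{ijr}$ be the indicator that $j$ exits through $i$ during $\Delta_{jr}$. In both cases $A_{ijr}=0$ unless $C_j>t_{jr}$, so
$$\mathrm E[A_{ijr}\mid\mathcal G]\le2^{-r}(|\Delta_{jr}|+\chi).\tag{5}$$
Each step of machine $i$ contributes at most 1 to $\sum_{j,r}A_{ijr}$, so
$$\sum_{j,r}\mathrm E[A_{ijr}\mid\mathcal G]\le T.\tag{6}$$

*Served levels.* Define
$$M_{jr}=\sum_{i:\,(i,j)\text{ light}}\ell_{ij}A_{ijr},\qquad H_{jr}=\sum_{i:\,(i,j)\text{ heavy}}A_{ijr}.$$
Let $r_j$ be the least $r<R$ with $\mathrm E[M_{jr}+H_{jr}\mid\mathcal G]<2^{-r}/8$, or $R$ if there is none. Let $J'=\{j:r_j<R\}$. We claim that
$$\eta:=\sum_{j\in J'}2^{-r_j}\le4.\tag{7}$$

Let $M$ and $H$ be the sums of $M_{j,r_j}$ and $H_{j,r_j}$ over $J'$. Let $N$ be the number of jobs $j\in J'$ that make a light exit during $\Delta_{j,r_j}$. Then
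$$\mathrm E[N+H\mid\mathcal G]=\eta/2,\qquad\mathrm E[M+H\mid\mathcal G]\le\eta/8.\tag{8}$$

We next show that $\mathrm E[2^Ne^{-M}]\le1$, without conditioning on $\mathcal G$. Write $2^Ne^{-M}$ as a product with one factor for each step and each job of $J'$. Given the past, the factors belonging to one step are independent. A job that has already exited contributes 1, and a job that receives a heavy attempt contributes at most 1.

Any other job $j$ gains log mass at some constant rate $\nu$ during the step. Let $\delta$ be the length of the part of the step that lies in $\Delta_{j,r_j}$. If $j$ exits before that part, its factor is 1. Otherwise, by memorylessness, its factor has expectation
$$\int_0^\delta2e^{-\nu\xi}\cdot\nu e^{-\nu\xi}\,d\xi+e^{-\nu\delta}\cdot e^{-\nu\delta}=1.$$
Multiplying over the first $\lceil T\rceil$ steps gives $\mathrm E[2^Ne^{-M}]\le1$.

It follows that $\mathrm E[2^Ne^{-M}\mid\mathcal G]\le2$. Jensen's inequality gives $\mathrm E[N\ln2-M\mid\mathcal G]\le\ln2$. Since $H\ge0$ and $\ln2<1$, we also have
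$$\mathrm E[(N+H)\ln2-(M+H)\mid\mathcal G]\le\ln2.$$
By (8), $\eta\,(\frac12\ln2-\frac18)\le\ln2$, which proves (7).

*The solution.* Set
$$a_{ijr}=16\mu\,2^r\,\mathrm E[A_{ijr}\mid\mathcal G],\qquad d_{jr}=16\mu(|\Delta_{jr}|+\chi).$$
Set $z_{jr}=1$ for $r<r_j$, and $z_{jr}=0$ otherwise.

The inequality $1-e^{-\ell}\ge\ell/(1+\ell)$ gives $p_{ij}\ge\ell_{ij}/(2\mu)$ for light pairs. For heavy pairs, $p_{ij}\ge1-1/e\ge1/(2\mu)$. Hence, for $r<r_j$,
$$\sum_ip_{ij}a_{ijr}\ge8\cdot2^r\,\mathrm E[M_{jr}+H_{jr}\mid\mathcal G]\ge1.$$
The machine constraints follow from (6), and $a_{ijr}\le d_{jr}$ follows from (5). Since $\sum_r|\Delta_{jr}|\le T$, we have $\sum_rd_{jr}\le t$. Finally, (7) gives $\sum_{j,r}2^{-r}(1-z_{jr})\le2\eta\le8$, so the solution is feasible. ∎
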